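\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\IS}{\mathsf{IS}}
\newcommand{\dd}{\mathrm{d}}

\title{Diffusion Guidance Improves Exactly the Increasing Convex Functions\\ of the Reciprocal Classifier Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Jiao proved that, for general data, guidance lowers the mean of the reciprocal classifier probability in the continuous-time DDPM sampler. We prove that it lowers the mean of every increasing convex function of the reciprocal. Equivalently, for every $\alpha\in(0,1]$, it lowers the average reciprocal over the worst $\alpha$-fraction of the samples. This holds for arbitrary data, for every nondecreasing guidance schedule, and for every level of sampler noise, including the deterministic DDIM flow. Neither the class of metrics nor the class of schedules can be enlarged, even for one-dimensional Gaussian data. In particular, guidance with exact scores can lower the Inception Score, which answers a question of Li and Jiao in the negative. For DDPM we also compare two guidance scales: the metrics that always improve when the scale is raised from $v$ are exactly the increasing convex functions of the $(1+2v)$-th power of the reciprocal.
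\end{abstract}

\section{Introduction}

A diffusion model generates data by reversing a process that gradually adds Gaussian noise \citep{ho2020,song2021sde}. The reversal is driven by the score functions of the noisy distributions. It can be stochastic, as in DDPM \citep{ho2020}, or deterministic, as in DDIM \citep{song2021ddim}.

To generate from a prescribed class, one usually adds guidance \citep{dhariwal2021,ho2022}. This is an extra drift along the gradient of the log-probability of the class, multiplied by a scale $w\ge0$. The guided sampler no longer follows the class-conditional law, so one would like to know what is gained in return.

\subsection{Motivation}

\citet{li2025} gave an answer for general data. Their main theorem computes the drift of the reciprocal classifier probability along the guided DDPM process, and shows that guidance lowers its mean. They also observed that individual samples can get worse, and they left open whether a similar theorem holds for the logarithmic weight in the Inception Score \citep{salimans2016}.

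A single mean says little about how the gain is distributed. It is consistent, for example, with the worst samples becoming still worse. This leads to the question studied here: \emph{which functions of the classifier probability does guidance improve for every data distribution, and for which samplers and schedules?}

\subsection{Our Contributions}

Let $R^w$ be the reciprocal classifier probability of a sample generated with guidance $w$. Working with exact scores in continuous time, we prove the following.
\begin{itemize}
\item For all data, all levels of sampler noise and all nondecreasing schedules, $\E\phi(R^w)\le\E\phi(R^0)$ for every nondecreasing convex $\phi$. The gain is at least an explicit multiple of the KL divergence between the guided and unguided outputs (Theorem~\ref{thm:main}).
\item For DDPM, raising the scale from $v$ improves every nondecreasing convex function of $R^{1+2v}$ (Theorem~\ref{thm:scale}).
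\item No other continuous metric has either property (Theorem~\ref{thm:metric}), and the Inception Score can decrease (Corollary~\ref{cor:IS}).
\item The first statement fails for every schedule that is not almost everywhere nondecreasing, at every level of sampler noise (Theorem~\ref{thm:schedule}).
\end{itemize}

\paragraph{Comparison with prior works.}
The guarantee of \citet{li2025} is the case of DDPM, constant $w$ and $\phi(x)=x$. \citet{jiao2025} placed it in a framework that also covers reward guidance. \citet{azangulov2025} obtained it independently for all nonnegative adaptive weights, together with a high-probability lower bound on the classifier probability along the path. Theorem~\ref{thm:metric}(b) shows that for arbitrary schedules the reciprocal is the only possible metric, up to affine maps. \citet{azangulov2025} and \citet{chen2026} also write the expected log classifier probability as an integral along the guided trajectory. The law of that trajectory depends on $w$, so these identities do not order the samplers.

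\citet{skreta2025} derived a Feynman--Kac equation for the tilted density associated with guidance, and \citet{jiang2026} gave path-integral formulas for the law of the deterministic sampler. We use this equation as an ingredient. Finer conclusions are known for special data, such as Gaussian mixtures \citep{wu2024,chidambaram2024,bradley2024,pfrommer2026}. Finally, \citet{wang2024} found empirically that increasing schedules perform well. Theorems~\ref{thm:main} and~\ref{thm:schedule} single out the same class.

\paragraph{Organization.}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} states the results and derives the positive ones from two lemmas. Section~\ref{sec:analysis} proves the lemmas and the converses, and Section~\ref{sec:discussion} discusses limitations. The appendices treat discrete-time models and collect Gaussian calculations.

\section{Background}\label{sec:background}

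We use the time parametrization of \citet{li2025}, in which sampling runs from noise at $t=0$ to data at $t=1$. For a measure $\nu$ and a Markov kernel $K$, we write $\nu K=\int K(y,\cdot)\,\nu(\dd y)$. Densities are identified with their measures.

\subsection{Diffusion models}

Let $X_0\in\R^d$ be a data point and $C$ its label. Fix a class $c$ with $\pi:=\Prob(C=c)>0$. Nothing else is assumed about $(X_0,C)$. The forward process has noise independent of $(X_0,C)$ and transitions
\[
X_t\mid X_s\sim\cN\Big(\sqrt{\tfrac{1-t}{1-s}}\,X_s,\ \tfrac{t-s}{1-s}I_d\Big),\qquad 0\le s\le t<1 .
\]
For $0<t<1$, let $p_t$ be the density of $X_{1-t}\overset{\mathrm d}{=}\sqrt t\,X_0+\sqrt{1-t}\,Z$, where $Z\sim\cN(0,I_d)$. Let $q_t$ be its density given $C=c$. Both are positive and smooth in $(t,y)$, and both solve
\begin{equation}\label{eq:FP}
\partial_t f=-\frac1{2t}\big(\nabla\cdot(yf)+\Delta f\big).
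\end{equation}

\subsection{Guidance}

The classifier probability and its reciprocal are
\[
h_t(y):=\Prob(C=c\mid X_{1-t}=y)=\frac{\pi q_t(y)}{p_t(y)}\in(0,1],\qquad r_t(y):=\frac1{h_t(y)} .
\]
Guidance with scale $w$ replaces the conditional score by
\[
\nabla\log q_t+w\nabla\log h_t=(1+w)\nabla\log q_t-w\nabla\log p_t .
\]
Note that $\int r_tq_t=1/\pi$. We need the following martingale property.

\begin{lemma}[\citealp{li2025}, Lemma 2]\label{lem:mart}
For $0<s<t<1$, we have $\E[r_t(X_{1-t})\mid X_{1-s}=y,\,C=c]=r_s(y)$.
\end{lemma}

Indeed, if $k(x,y)$ is the forward transition density, the left side is $\int\frac{q_t(x)k(x,y)}{q_s(y)}\frac{p_t(x)}{\pi q_t(x)}\dd x=\frac{p_s(y)}{\pi q_s(y)}$.

\subsection{Continuous time limit}

Fix a starting time and an early-stopping time, $0<\delta<T<1$. A \emph{schedule} is a bounded measurable function $w:[\delta,T]\to[0,\infty)$. For a noise level $\eta\ge0$, the guided sampler is
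\begin{equation}\label{eq:sampler}
\dd Y_t^w=\Big(\frac12Y_t^w+\frac{1+\eta}2\big[\nabla\log q_t+w(t)\nabla\log h_t\big](Y_t^w)\Big)\frac{\dd t}t+\sqrt{\frac\eta t}\,\dd B_t,\qquad Y_\delta^w\sim q_\delta .
\end{equation}
The choice $\eta=1$ is the DDPM limit studied by \citet{li2025}, and $\eta=0$ is the DDIM flow. The equation is well posed for all data (Section~\ref{sec:prelim}), and without guidance $Y_t^0\sim q_t$ for every $\eta$. We study
\[
R^w:=r_T(Y_T^w)\in[1,\infty).
\]
Large values of $R^w$ correspond to samples that are unlikely to belong to class $c$.

\section{Main results}\label{sec:main}

Let $\Phi$ be the set of nondecreasing convex functions $\phi:[1,\infty)\to\R$, and let $\phi'(1)\ge0$ denote the right derivative at $1$. Expectations of such functions are well defined in $(-\infty,\infty]$.

\begin{theorem}\label{thm:main}
For every data distribution, every $\eta\ge0$, every nondecreasing schedule $w$ and every $\phi\in\Phi$,
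\begin{equation}\label{eq:main}
\E\phi(R^w)+\frac{\phi'(1)}{1+w(T)}\,\KL(Y_T^w\,\|\,Y_T^0)\le\E\phi(R^0).
\end{equation}
\end{theorem}

Thus $R^w$ is smaller than $R^0$ in the increasing convex order \citep{shaked2007}. Constant schedules are included. If $\phi'(1)>0$ and the right side is finite, the improvement is strict unless guidance leaves the output law unchanged.

The theorem also controls the worst samples. Let $\mathsf{Tail}_\alpha(R)$ be the mean of $R$ over its largest $\alpha$-fraction, that is, the average of its quantile function over $[1-\alpha,1]$. We have $\mathsf{Tail}_\alpha(R)=\min_\rho\{\rho+\E(R-\rho)_+/\alpha\}$ \citep{rockafellar2002}, so \eqref{eq:main} gives
\[
\mathsf{Tail}_\alpha(R^w)\le\mathsf{Tail}_\alpha(R^0)<\infty\qquad\text{for all }\alpha\in(0,1].
\]
The guarantee of \citet{li2025} corresponds to $\alpha=1$.

For DDPM, the baseline may itself be guided, and the initialization is arbitrary.

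\begin{theorem}\label{thm:scale}
Let $\eta=1$, let $v\ge0$ be a constant, and let $w\ge v$ be a nondecreasing schedule. For every data distribution and every $\phi\in\Phi$,
\begin{equation}\label{eq:scale}
\E\phi\big((R^w)^{1+2v}\big)\le\E\phi\big((R^v)^{1+2v}\big).
\end{equation}
This remains true if $q_\delta$ in \eqref{eq:sampler} is replaced by any initial law common to the two samplers.
\end{theorem}

For example, for $m\ge1$ the moment $\E[(R^w)^m]$ is a nonincreasing function of the constant scale $w\in[0,(m-1)/2]$.

Both theorems follow from one comparison principle, proved in Section~\ref{sec:proof-comp}.

\begin{lemma}\label{lem:comp}
For $0\le n\le N$, let $\nu_n$ be a probability measure on a space $E_n$, and let $\xi_n:E_n\to[1,\infty)$ be $\nu_n$-integrable. Let $K_n$ be a Markov kernel from $E_{n-1}$ to $E_n$, and let $0\le a_1\le\dots\le a_N$. Suppose that for $1\le n\le N$,
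\begin{itemize}
\item[\rm(A)] $(\xi_{n-1}^{-a_n}\nu_{n-1})K_n\le\xi_n^{-a_n}\nu_n$ as measures;
\item[\rm(B)] $\int g(\xi_{n-1})\,\dd\nu_{n-1}\le\int g(\xi_n)\,\dd\nu_n$ for every convex Lipschitz function $g$.
\end{itemize}
Then $\mu_N:=\nu_0K_1\cdots K_N$ satisfies, for every $\phi\in\Phi$,
\[
\int\phi(\xi_N)\,\dd\mu_N+\frac{\phi'(1)}{1+a_N}\KL(\mu_N\,\|\,\nu_N)\le\int\phi(\xi_N)\,\dd\nu_N .
\]
\end{lemma}

The next lemma supplies the hypotheses and is proved in Section~\ref{sec:proof-kernel}. Part (a) rests on the Feynman--Kac equation of \citet{skreta2025}; for $\eta=0$ see also \citet{jiang2026}. Part (b) rests on the It\^o identity of \citet[Lemma 1]{azangulov2025}. We give full proofs because we make no assumptions on the data.

\begin{lemma}\label{lem:kernel}
For $\delta\le s<t\le T$, let $K_{s,t}^w$ be the transition kernel of \eqref{eq:sampler} with constant scale $w\ge0$.
\begin{itemize}
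\item[\rm(a)] For every $\eta\ge0$, we have $(h_s^wq_s)K_{s,t}^w\le h_t^wq_t$.
\item[\rm(b)] If $\eta=1$ and $0\le v\le w$, then for every $y$,
\[
h_s(y)^{w-v}K_{s,t}^w(y,\dd x)\le h_t(x)^{w-v}K_{s,t}^v(y,\dd x),\qquad
\int r_t(x)^{1+2v}K_{s,t}^v(y,\dd x)=r_s(y)^{1+2v}.
\]
\end{itemize}
\end{lemma}

The idea is as follows. For nonlinear $\phi$, applying It\^o's formula to $\phi(r_t(Y_t^w))$ gives a positive second-order term. This term is averaged under different laws for the two samplers, so it does not cancel. We therefore also track the density ratio $z_t$ of the guided to the unguided law, through the functional
\[
\int q_t(y)\int_1^{z_t(y)}\phi\big(r_t(y)\,u^{1/w}\big)\,\dd u\,\dd y .
\]
It is zero at the start, and it bounds the guided mean of $\phi(r_t)$ minus the unguided mean from above. It is nonincreasing in $t$ and in $w$. The last property is what allows nondecreasing schedules.

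\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:scale}]
First let $w$ be a step function, equal to $w_n$ on $(t_{n-1},t_n)$, where $\delta=t_0<\dots<t_N=T$. Put $K_n=K_{t_{n-1},t_n}^{w_n}$.

For Theorem~\ref{thm:main}, apply Lemma~\ref{lem:comp} with $\nu_n=q_{t_n}$, $\xi_n=r_{t_n}$ and $a_n=w_n\le w(T)$. Condition (A) is Lemma~\ref{lem:kernel}(a). Condition (B) follows from Lemma~\ref{lem:mart} and Jensen's inequality.

For Theorem~\ref{thm:scale}, start both samplers at a point $y$. Let $\nu_n$ be the law of $Y_{t_n}^v$, and put $\xi_n=r_{t_n}^{1+2v}$ and $a_n=(w_n-v)/(1+2v)$. Integrating the first relation in Lemma~\ref{lem:kernel}(b) against $\nu_{n-1}$ gives (A). The second relation gives the integrability of $\xi_n$ and, by Jensen's inequality, (B). Apply Lemma~\ref{lem:comp} and integrate over $y$.

For a general nondecreasing $w$, use the step schedules $w^{(j)}=v+\lfloor j(w-v)\rfloor/j\le w$, with $v=0$ in Theorem~\ref{thm:main}. They converge uniformly to $w$, so $Y_T^{w^{(j)}}\to Y_T^w$ almost surely (Section~\ref{sec:prelim}). Since $\phi$ is continuous and bounded below, Fatou's lemma and the weak lower semicontinuity of $\KL$ finish the proof.
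\end{proof}

\subsection{Sharpness}

The converses need only very simple data. A \emph{Gaussian instance} has $d=1$, $X_0\sim\cN(0,1)$ and $\Prob(C=c\mid X_0=x)=H(x)$, where $H$ is smooth and $0<\inf H\le\sup H<1$.

\begin{theorem}\label{thm:metric}
Fix $\delta\le1/4$ and $T\ge3/4$, and let $\phi:[1,\infty)\to\R$ be continuous.
\begin{itemize}
\item[\rm(a)] Fix $\eta\ge0$ and $v\ge0$ such that $v=0$ or $\eta=1$. Then \eqref{eq:scale} holds for all Gaussian instances and all constants $w>v$ if and only if $\phi\in\Phi$.
\item[\rm(b)] Let $\eta=1$. Then $\E\phi(R^w)\le\E\phi(R^0)$ holds for all Gaussian instances and all schedules $w$ if and only if $\phi$ is affine and nondecreasing.
\end{itemize}
\end{theorem}

Neither $\log x$ nor $-1/x$ is convex. Hence constant guidance can lower both the expected log classifier probability and the expected classifier probability, for every $\eta$.

Part (a) also shows that, for DDPM, no nonconstant continuous $f$ makes $w\mapsto\E f(R^w)$ nonincreasing on $[0,\infty)$ for all data. Such an $f$ would be a nondecreasing convex function of $x^\kappa$ for every $\kappa\ge1$. For $1\le x_1<x_2<x_3$, this forces
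\[
0\le f(x_2)-f(x_1)\le\frac{x_2^\kappa-x_1^\kappa}{x_3^\kappa-x_1^\kappa}\big(f(x_3)-f(x_1)\big)\longrightarrow0\qquad(\kappa\to\infty).
\]

The Inception Score averages over classes, so it needs its own statement. Draw a label from its prior and let $Y$ be the output of \eqref{eq:sampler} for that label. Put $P_y=\Prob(C\in\cdot\mid X_{1-T}=y)$. With the exact classifier, the score is defined by $\log\IS(w)=\E\,\KL(P_Y\,\|\,\E P_Y)$.

\begin{corollary}\label{cor:IS}
Fix $\delta\le1/4$, $T\ge3/4$, $\eta\ge0$ and $M\ge1$. There is a Gaussian instance with two equally likely classes such that $\log\IS(w)<M^{-1}\log\IS(0)$ for all sufficiently large constants $w$.
\end{corollary}

Finally, any decrease in the schedule breaks Theorem~\ref{thm:main}, and by an unbounded factor.

\begin{theorem}\label{thm:schedule}
Fix $0<\delta<T<1$, $\eta\ge0$ and $M\ge1$. If a schedule $w$ is not almost everywhere equal to a nondecreasing function, then there are a Gaussian instance and a threshold $\rho$ such that
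\[
\E(R^w-\rho)_+>M\,\E(R^0-\rho)_+>0 .
\]
\end{theorem}

\section{Analysis}\label{sec:analysis}

\subsection{Proof of Lemma~\ref{lem:comp}}\label{sec:proof-comp}

Let $\mu_n=\nu_0K_1\cdots K_n$. When $a_n=0$, condition (A) compares two probability measures and is therefore an equality. So $\mu_n=\nu_n$ as long as $a_n=0$, and after discarding these steps we may assume $a_1>0$. If $\nu_n(S)=0$, then (A) gives $K_n(\cdot,S)=0$ $\nu_{n-1}$-almost everywhere. By induction, $\mu_n$ has a density $z_n$ with respect to $\nu_n$, and $z_0=1$.

\paragraph{The functional.}
For now, let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing, convex and Lipschitz, with $\phi(0)=0$. For $a>0$ and $z\ge0$, define
\[
U_a(\xi,z):=\int_1^z\phi(\xi u^{1/a})\,\dd u .
\]
As $a$ increases, $u^{1/a}$ decreases to $1$ if $u>1$, and increases to $1$ if $0<u<1$. Treating $z\ge1$ and $z<1$ separately, we obtain
\begin{equation}\label{eq:U-mono}
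U_a(\xi,z)\ge U_{a'}(\xi,z)\ge(z-1)\phi(\xi)\qquad\text{for }0<a\le a' .
\end{equation}
Write $\int_1^z=\int_0^z-\int_0^1$, and insert $\phi(\xi u^{1/a})=\int_0^\infty\phi'(x)\mathbf 1\{u>x^a\xi^{-a}\}\,\dd x$ in the first part. This gives
\begin{equation}\label{eq:U-split}
U_a(\xi,z)=\int_0^\infty\phi'(x)\,(z-x^a\xi^{-a})_+\,\dd x-g_a(\xi),\qquad g_a(\xi):=\int_0^1\phi(\xi u^{1/a})\,\dd u .
\end{equation}
The function $g_a$ is convex and Lipschitz.

\paragraph{One step.}
Let $a=a_n$ and $\lambda\ge0$. We have
\[
\mu_{n-1}\le\lambda\xi_{n-1}^{-a}\nu_{n-1}+(z_{n-1}-\lambda\xi_{n-1}^{-a})_+\,\nu_{n-1}.
\]
As in the usual proof of the data-processing inequality, apply $K_n$, use (A), and evaluate on the set $\{z_n>\lambda\xi_n^{-a}\}$. Since $K_n$ preserves total mass,
\[
\int(z_n-\lambda\xi_n^{-a})_+\,\dd\nu_n\le\int(z_{n-1}-\lambda\xi_{n-1}^{-a})_+\,\dd\nu_{n-1}.
\]
Set $\lambda=x^a$ and integrate against $\phi'(x)\,\dd x\ge0$. Together with \eqref{eq:U-split} and (B) for $g_a$, this yields
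\[
\int U_{a_n}(\xi_n,z_n)\,\dd\nu_n\le\int U_{a_n}(\xi_{n-1},z_{n-1})\,\dd\nu_{n-1}.
\]
For $n=1$ the right side is zero. For $n\ge2$, by \eqref{eq:U-mono}, it can only increase when $a_n$ is replaced by $a_{n-1}$. By induction and \eqref{eq:U-mono},
\begin{equation}\label{eq:U-final}
\int\phi(\xi_N)\,\dd\mu_N-\int\phi(\xi_N)\,\dd\nu_N\le\int U_{a_N}(\xi_N,z_N)\,\dd\nu_N\le0 .
\end{equation}

\paragraph{The divergence term.}
For $\phi(x)=x$ we have $U_a(\xi,z)=\xi(z^\beta-1)/\beta$, where $\beta=1+1/a$. The inequality $z^\beta\ge z+(\beta-1)z\log z$ and the bound $\xi\ge1$ give
\[
U_a(\xi,z)-(z-1)\xi\ge\xi\,\frac{z\log z-z+1}{1+a}\ge\frac{z\log z-z+1}{1+a}.
\]
The second inequality in \eqref{eq:U-final} therefore implies
\begin{equation}\label{eq:linear}
\int\xi_N\,\dd\mu_N+\frac{\KL(\mu_N\,\|\,\nu_N)}{1+a_N}\le\int\xi_N\,\dd\nu_N .
\end{equation}
Any $\phi\in\Phi$ can be written as $\phi(x)=\phi(1)+\phi'(1)(x-1)+\psi(x)$, with $\psi\in\Phi$ and $\psi(1)=0$. Extended by zero on $[0,1]$, the function $\psi$ is the increasing limit of the convex Lipschitz functions $x\mapsto\int_0^x\min\{\psi',j\}$. Apply \eqref{eq:linear} to the linear part, and apply \eqref{eq:U-final} with monotone convergence to $\psi$. \qed

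\subsection{Preliminary analysis of the sampler}\label{sec:prelim}

As noted by \citet{li2025}, the scores grow at most linearly for any data distribution. Here is a short proof. Choose $L$ with $\Prob(\|X_0\|\le L)\ge1/2$. Fix $y$ and put $D=\|y-\sqrt tX_0\|^2/(2(1-t))$. By Bayes' rule,
\[
\E[e^D\mid X_{1-t}=y]=\frac1{\E e^{-D}}\le2\exp\Big(\frac{(\|y\|+L)^2}{2(1-t)}\Big).
\]
Since $\nabla\log p_t(y)=-\E[y-\sqrt tX_0\mid X_{1-t}=y]/(1-t)$, Jensen's inequality gives
\[
\|\nabla\log p_t(y)\|^2\le\frac{2\,\E[D\mid X_{1-t}=y]}{1-t}\le\frac{2\log2}{1-t}+\frac{(\|y\|+L)^2}{(1-t)^2}.
\]
The same argument applies to $q_t$. Thus, for any bounded real-valued $w$, the drift in \eqref{eq:sampler} is locally Lipschitz with linear growth, uniformly on $[\delta,T]$. We use two consequences.

First, subtracting the additive noise turns \eqref{eq:sampler} into an ordinary differential equation with a unique global solution. Suppose $w^{(j)}\to w$ uniformly, and use the same initial point and noise throughout. Gronwall's inequality confines all the paths to one random compact set. A second application, with the Lipschitz constant on that set, gives $Y_T^{w^{(j)}}\to Y_T^w$.

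Second, let $\eta=1$. For a drift of linear growth, the Girsanov exponential relative to the driftless process is a true martingale \citep[Corollary 3.5.16]{karatzas1991}. Hence samplers with any two real constant scales and the same starting point have equivalent path laws, with density given by Girsanov's formula.

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{sec:proof-kernel}

By \eqref{eq:FP}, both $f=p_\tau$ and $f=q_\tau$ satisfy
\begin{equation}\label{eq:logFP}
\partial_\tau\log f=-\frac1{2\tau}\big(d+y\cdot\nabla\log f+\Delta\log f+\|\nabla\log f\|^2\big).
\end{equation}

\paragraph{Part (a).}
Let $m_\tau=h_\tau^wq_\tau=\pi^wq_\tau^{1+w}p_\tau^{-w}$. The generator of the sampler is
\[
\mathcal A=\frac1{2\tau}\big(y+(1+\eta)\nabla\log m_\tau\big)\cdot\nabla+\frac\eta{2\tau}\Delta .
\]
Its formal adjoint satisfies $\mathcal A^*m_\tau=-\frac1{2\tau}(\nabla\cdot(ym_\tau)+\Delta m_\tau)$ for every $\eta$. Combining \eqref{eq:logFP} with
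\[
(1+w)\|\nabla\log q_\tau\|^2-w\|\nabla\log p_\tau\|^2=\|\nabla\log m_\tau\|^2-w(1+w)\|\nabla\log h_\tau\|^2,
\]
we find
\begin{equation}\label{eq:super}
\partial_\tau m_\tau-\mathcal A^*m_\tau=\frac{w(1+w)}{2\tau}\|\nabla\log h_\tau\|^2\,m_\tau\ge0 .
\end{equation}
It suffices to prove that $\int f\,\dd(m_sK_{s,t}^w)\le\int fm_t$ for all nonnegative $f\in C_c^\infty(\R^d)$.

If $\eta=0$, the sampler started at time $s$ is a flow of diffeomorphisms $\Psi_\tau$. By Liouville's formula and \eqref{eq:super}, the quantity $m_\tau(\Psi_\tau(y))\det\nabla\Psi_\tau(y)$ is nondecreasing in $\tau$. A change of variables gives $\int f(\Psi_t(y))m_s(y)\,\dd y\le\int fm_t$.

If $\eta>0$, take an open ball $\Omega$ containing the support of $f$. Let $u$ solve $\partial_\tau u+\mathcal Au=0$ on $[s,t]\times\Omega$, with $u_t=f$ and $u=0$ on $\partial\Omega$. The equation is uniformly parabolic with smooth coefficients, and $f$ vanishes near $\partial\Omega$, so $u$ is smooth up to the boundary. By It\^o's formula,
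\[
u_\tau(y)=\E\big[f(Y_t^w)\,\mathbf 1\{Y^w\text{ stays in }\Omega\text{ during }[\tau,t]\}\mid Y_\tau^w=y\big]\ge0 .
\]
In particular, the outward normal derivative satisfies $\partial_{\mathsf n}u\le0$. By \eqref{eq:super} and Green's identity,
\[
\frac{\dd}{\dd\tau}\int_\Omega um\ge\int_\Omega(u\,\mathcal A^*m-m\,\mathcal Au)=-\frac\eta{2\tau}\int_{\partial\Omega}m\,\partial_{\mathsf n}u\ge0 .
\]
Hence $\int_\Omega u_sm_s\le\int fm_t$. Let $\Omega\uparrow\R^d$. The sampler does not explode, so monotone convergence gives the claim.

\paragraph{Part (b).}
Run the sampler with scale $v$ from $Y_s^v=y$, and put $W=\int_s^t\nabla\log h_\tau(Y_\tau^v)\cdot\dd B_\tau/\sqrt\tau$. Subtracting the two instances of \eqref{eq:logFP} gives
\[
\partial_\tau\log h_\tau=-\frac1{2\tau}\Big((y+2\nabla\log q_\tau)\cdot\nabla\log h_\tau+\Delta\log h_\tau-\|\nabla\log h_\tau\|^2\Big).
\]
By It\^o's formula, $\log h_t(Y_t^v)-\log h_s(y)=W+(v+\frac12)\langle W\rangle$. For any real $\theta$, the density of the path law with scale $v+\theta$ relative to that with scale $v$ is therefore
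\[
\exp\Big(\theta W-\frac{\theta^2}2\langle W\rangle\Big)=\Big(\frac{h_t(Y_t^v)}{h_s(y)}\Big)^\theta\exp\Big(-\frac{\theta(\theta+1+2v)}2\langle W\rangle\Big).
\]
For $\theta=w-v\ge0$, the last factor is at most one, which gives the first relation. For $\theta=-(1+2v)$, it equals one. A density has mean one, so this gives the second relation. \qed

\subsection{Proof of Theorem~\ref{thm:metric} and Corollary~\ref{cor:IS}}

Sufficiency in (a) follows from Theorems~\ref{thm:main} and~\ref{thm:scale}. Sufficiency in (b) is due to \citet{li2025} and \citet{azangulov2025}. Indeed, by the It\^o computation above, the positive process $r_t(Y_t^w)$ has drift $-w(t)r_t\|\nabla\log h_t\|^2/t\le0$, so $\E R^w\le1/\pi=\E R^0$.

We turn to necessity. Put $\kappa=1+2v$, with $v=0$ in (b).

\paragraph{Reduction to smooth metrics.}
For $u\ge1$, replacing $H$ by $u^{-1/\kappa}H$ leaves $p_t$, $q_t$ and all samplers unchanged, and it multiplies $r_T^\kappa$ by $u$. So the assumed inequalities pass from $\phi$ to $\phi(u\,\cdot)$. They then pass to $\int\phi(u\,\cdot)\zeta_j(u)\,\dd u$, where $\zeta_j$ is a smooth probability density supported in $[1,1+1/j]$. These averages are smooth on $(1,\infty)$ and converge pointwise to $\phi$. We may thus assume that $\phi$ is smooth there. Fix $\xi_0>1$, and put $\lambda=\xi_0^{-1/\kappa}\in(0,1)$.

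\paragraph{Monotonicity.}
Suppose $\phi'(\xi_0)<0$. Take $H=\lambda+b\tanh$, with $b>0$ so small that $0<\lambda-b<\lambda+b<1$ and $\phi'<0$ on $[(\lambda+b)^{-\kappa},(\lambda-b)^{-\kappa}]$. Then $\partial_yh_t>0$ everywhere, so $Y_T^w\to+\infty$ as $w\to\infty$ by Lemma~\ref{lem:escape} in Appendix~\ref{app:gauss}. Hence
\[
\lim_{w\to\infty}\E\phi((R^w)^\kappa)=\phi((\lambda+b)^{-\kappa})>\E\phi((R^v)^\kappa),
\]
which contradicts the hypothesis. So $\phi'(\xi_0)\ge0$ in both (a) and (b).

\paragraph{A family of instances.}
We add to this slope an oscillation that is visible only at low noise. Strong guidance follows the slope and leaves the oscillating region before the oscillation appears.

The function $\gamma(t)=\frac{1-t}{2(2-t)}$ is decreasing, and $2\gamma(T)\le\frac15<\frac3{14}\le\gamma(\delta)$. Choose $t'\in(\delta,T)$ and $\beta$ with $2\gamma(T)<\beta<\gamma(t')$. For a frequency $k\to\infty$, put $\varepsilon=e^{-\gamma(T)k^2}$ and $b=e^{-\beta k^2}$. Then
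\begin{equation}\label{eq:scales}
ke^{-\gamma(t')k^2}=o(b),\qquad b=o(\varepsilon^2).
\end{equation}
Fix $x_0\in\R$ and $a=\min\{\lambda,1-\lambda\}/3$. For large $k$, the function
\begin{equation}\label{eq:family}
H(x)=\lambda+ae^{-(x-x_0)^2/2}\sin(k(x-x_0))+b\tanh x
\end{equation}
defines a Gaussian instance. By \eqref{eq:gauss-h} and \eqref{eq:gauss-int},
\begin{equation}\label{eq:family-h}
h_t(y)=\lambda+ae^{-\gamma(t)k^2}F_t(y)\sin\frac{k(\sqrt ty-x_0)}{2-t}+b\chi_t(y),
\end{equation}
where
\[
F_t(y)=\frac1{\sqrt{2-t}}\exp\Big(-\frac{(\sqrt ty-x_0)^2}{2(2-t)}\Big),\qquad\chi_t(y)=\E\tanh(\sqrt ty+\sqrt{1-t}Z).
\]
Uniformly in $y$ and in the stated ranges of $t$,
\begin{equation}\label{eq:family-est}
\begin{aligned}
h_t&=\lambda+O(b),&\partial_yh_t&=b\chi_t'+o(b)&&(\delta\le t\le t'),\\
h_t&=\lambda+O(\varepsilon),&\partial_yh_t&=O(k\varepsilon)&&(\delta\le t\le T).
\end{aligned}
\end{equation}

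The derivative of the oscillating term in \eqref{eq:family-h} is $O(ke^{-\gamma(t)k^2}e^{-\delta y^2/8})$. Since $\tanh'x\ge e^{-2|x|}$, we also have $\chi_t'(y)\ge c_1e^{-2|y|}$ for a constant $c_1>0$. Fix a large $k$. By \eqref{eq:scales}, $\partial_yh_t>0$ on $[\delta,t']\times\R$. Comparing the two tails shows that $\partial_yh_t>0$ also on $[\delta,T]\times[y_0,\infty)$, for some $y_0=y_0(k)$. Lemma~\ref{lem:escape} now gives
\begin{equation}\label{eq:strong}
h_T(Y_T^w)\to\lambda+b\quad\text{almost surely as the constant }w\to\infty .
\end{equation}

We also need an expansion as $k\to\infty$. Let $Y$ be a random variable depending on $k$. Suppose that its law converges in total variation to a law $\mu$ with a density, and that $\E\,r_T(Y)^\kappa=\xi_0+O(b)$. By \eqref{eq:family-h} and the Riemann--Lebesgue lemma,
\begin{equation}\label{eq:variance}
\varepsilon^{-2}\,\E(h_T(Y)-\lambda)^2\to\frac{a^2}2\int F_T^2\,\dd\mu .
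\end{equation}
Moreover, $r_T^\kappa-\xi_0=-\kappa\lambda^{-\kappa-1}(h_T-\lambda)+O(\varepsilon^2)$ uniformly. Expand $\phi$ to second order at $\xi_0$. The linear term has mean $O(b)=o(\varepsilon^2)$, so
\begin{equation}\label{eq:expansion}
\E\phi(r_T(Y)^\kappa)=\phi(\xi_0)+\varepsilon^2\Big(c_2\,\phi''(\xi_0)\int F_T^2\,\dd\mu+o(1)\Big),\qquad c_2=\frac{(\kappa a\lambda^{-\kappa-1})^2}4 .
\end{equation}

The baseline $Y=Y_T^v$ satisfies both hypotheses, with $\mu=\cN(0,1)$. The mean condition holds because $\E(R^v)^\kappa=\E\,r_\delta(Y_\delta^v)^\kappa=\xi_0+O(b)$, by Lemma~\ref{lem:mart} if $v=0$ and by Lemma~\ref{lem:kernel}(b) if $\eta=1$. For the law, \eqref{eq:family-est} shows that $q_t/p_t=h_t/\pi\to1$ uniformly, which settles $v=0$. If $v>0$, then $\eta=1$, and Girsanov's formula gives $\KL(Y_T^v\,\|\,Y_T^0)=O(k^2\varepsilon^2)\to0$.

\paragraph{Part (a).}
Let $w\to\infty$ in \eqref{eq:scale} and use \eqref{eq:strong}. For all large $k$,
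\[
\E\phi((R^v)^\kappa)\ge\phi((\lambda+b)^{-\kappa})=\phi(\xi_0)+o(\varepsilon^2).
\]
By \eqref{eq:expansion}, $\phi''(\xi_0)\ge0$. Since $\xi_0>1$ was arbitrary, $\phi\in\Phi$.

\paragraph{Part (b).}
Use the schedule $w=b^{-1}\mathbf 1_{[\delta,t']}$. By \eqref{eq:family-est}, the drift of $Y^w$ converges uniformly to that of
\[
\dd\bar Y_t=\Big(-\frac12\bar Y_t+\lambda^{-1}\chi_t'(\bar Y_t)\mathbf 1\{t\le t'\}\Big)\frac{\dd t}t+\frac{\dd B_t}{\sqrt t},\qquad\bar Y_\delta\sim\cN(0,1).
\]
The initial laws converge in total variation. By Girsanov's formula and Pinsker's inequality, $Y_T^w$ converges in total variation to the law $\mu$ of $\bar Y_T$. This law has a density and does not depend on $x_0$. Its mean is positive because $\chi_t'>0$, so $\mu\ne\cN(0,1)$.

There is no guidance after time $t'$, so Lemma~\ref{lem:kernel}(b) gives $\E R^w=\E\,r_{t'}(Y_{t'}^w)=\xi_0+O(b)$. Applying \eqref{eq:expansion} to both samplers, we obtain
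\[
\phi''(\xi_0)\int F_T^2\,\dd\big(\mu-\cN(0,1)\big)\le0\qquad\text{for every }x_0\in\R .
\]
As a function of $x_0$, the integral is a Gaussian convolution of a nonzero signed measure of total mass zero. It is not identically zero and it integrates to zero, so it takes both signs. Therefore $\phi''(\xi_0)=0$. \qed

\paragraph{Proof of Corollary~\ref{cor:IS}.}
Use \eqref{eq:family} with $\lambda=1/2$ and $x_0=0$. Give the second class probability $1-H(x)=H(-x)$. The classes are equally likely, and their samplers are mirror images in law. Hence $\E P_Y=(\frac12,\frac12)$ and $\log\IS(w)=\E J(h_T(Y_T^w))$, where $J(u)=\KL(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(\frac12))$. We have $2(u-\frac12)^2\le J(u)\le4(u-\frac12)^2$. By \eqref{eq:variance}, $\log\IS(0)$ is at least a positive constant times $\varepsilon^2$. By \eqref{eq:strong}, $\lim_{w\to\infty}\log\IS(w)\le4b^2=o(\varepsilon^2)$. It remains to take $k$ large. \qed

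\subsection{Proof of Theorem~\ref{thm:schedule}}

We make the classifier probability rise and then fall along the typical path that leads to the worst samples. Guidance pushes samples along this path during the rise and holds them back during the fall. If the schedule drops in between, the first effect wins.

\paragraph{The instance.}
The distributional derivative of $w$ is not nonnegative. So there is a nonnegative $\psi\in C_c^\infty((\delta,T))$ with $\int w\psi'>0$. After scaling $\psi$, we may assume $\int w\psi'>\log M+\sup w$. Let $\theta(t)=t^{(1+\eta)/2}T^{-\eta/2}$, so that $\theta(T)=\sqrt T$. Define
\[
\ell(x)=\psi(\theta^{-1}(x))-\tanh x-\sup\psi-2,
\]
where the first term is zero outside $\theta([\delta,T])$. Then $\ell\le-1$, and $\ell$ and each of its derivatives are bounded. Also $\ell'(\sqrt T)<0$. The difference $\ell(x)-\ell(\sqrt T)$ has the sign of $\sqrt T-x$, and it is bounded away from zero outside every neighborhood of $\sqrt T$. Put
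\begin{equation}\label{eq:Dw}
D_w:=\int_\delta^T(1+w(t))\frac{\dd}{\dd t}\ell(\theta(t))\,\dd t,\qquad\text{so that}\qquad D_w-D_0\ge\int w\psi'-\sup w>\log M .
\end{equation}

Take $H(x)=e^{\ell(x/L)}$, with $L\to\infty$. By \eqref{eq:gauss-h}, uniformly in $(t,y)$,
\begin{equation}\label{eq:slow}
h_t(Ly)\to e^{\ell(\sqrt ty)},\qquad L\,(\log h_t)'(Ly)\to\sqrt t\,\ell'(\sqrt ty).
\end{equation}
Let $\rho=r_T(L)$. By \eqref{eq:slow} and the properties of $\ell$, we have $\{r_T>\rho\}=(L,\infty)$ for large $L$. Moreover, $|r_T'|=O(1/L)$ uniformly, and for $y=L+o(L)$,
\[
Lr_T'(y)\to c_3:=-\sqrt T\,\ell'(\sqrt T)\,e^{-\ell(\sqrt T)}>0 .
\]

\paragraph{The tail expectation.}
By \eqref{eq:gauss-Y}, $Y^w$ is a deterministic function of the path of the linear process $G$. By \eqref{eq:slow}, $\sup_t|Y_t^w-G_t|\le c_4/L$, where $c_4$ depends on neither $L$ nor the path. Let $\widetilde\E$ denote expectation when $G_\delta\sim\cN(0,1)$. Since $q_\delta=h_\delta p_\delta/\pi$,
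\[
\E(R^w-\rho)_+=\pi^{-1}\,\widetilde\E\big[h_\delta(G_\delta)\,(r_T(Y_T^w)-\rho)_+\big].
\]
Under $\widetilde\E$, we can write $G_t=(t/T)^{\eta/2}G_T+\widetilde G_t$, where $\widetilde G$ is a continuous process independent of $G_T\sim\cN(0,1)$, and $\widetilde G_T=0$. Substitute $G_T=L+u/L$, and let $\varphi$ be the standard normal density. Then
\begin{equation}\label{eq:tail}
\frac{\pi L^3}{\varphi(L)}\,\E(R^w-\rho)_+=\int_\R e^{-u-u^2/(2L^2)}\,\widetilde\E\Big[h_\delta(G_\delta)\,L^2(r_T(Y_T^w)-\rho)_+\,\Big|\,G_T=L+\frac uL\Big]\dd u .
\end{equation}

Fix $u$ and the path of $\widetilde G$. Then $\sqrt t\,Y_t^w/L\to\theta(t)$ uniformly in $t$. Hence $h_\delta(G_\delta)\to e^{\ell(\theta(\delta))}$, and \eqref{eq:gauss-Y} and \eqref{eq:slow} give
\[
L(Y_T^w-L)\to u+\frac{1+\eta}2\int_\delta^T(t/T)^{\eta/2}(1+w(t))\sqrt t\,\ell'(\theta(t))\frac{\dd t}t=u+D_w .
\]
It follows that $L^2(r_T(Y_T^w)-\rho)_+\to c_3(u+D_w)_+$. This quantity is also at most a constant times $L(Y_T^w-L)_+\le(u+c_4)_+$, which is integrable against $e^{-u}\dd u$. By dominated convergence, \eqref{eq:tail} tends to
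\[
c_3e^{\ell(\theta(\delta))}\int_\R(u+D_w)_+\,e^{-u}\,\dd u=c_3e^{\ell(\theta(\delta))}e^{D_w}.
\]
The same computation applies to the zero schedule. By \eqref{eq:Dw}, the ratio of the two expectations tends to $e^{D_w-D_0}>M$. \qed

\section{Discussion}\label{sec:discussion}

The reciprocal found by \citet{li2025} lies on the boundary of what guidance guarantees for general data. Every nondecreasing convex function of it improves, for stochastic and deterministic samplers alike, and every other continuous function of it can get worse. With arbitrary DDPM schedules, only the affine functions remain.

These statements have limits. They concern exact scores and the exact classifier, and we have not analyzed the discretization of \eqref{eq:sampler}. They say nothing about diversity. Thus Theorem~\ref{thm:schedule}, whose examples involve rare events, does not contradict the practical benefits of switching guidance off early \citep{kynkaanniemi2024}. Theorem~\ref{thm:metric} and Corollary~\ref{cor:IS} use large scales, and we have not determined the full class of metrics improved at one fixed scale. We also do not know an analogue of Theorem~\ref{thm:scale} for $\eta\ne1$ and $v>0$.

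\appendix

\section{Discrete-time models}

Lemma~\ref{lem:comp} applies with no discretization error when guidance acts on exact transition probabilities, as in guided language models \citep{sanchez2023}. Let $V_0,\dots,V_N$ take finitely many values, and suppose that $C\to V_N\to\dots\to V_0$ is a Markov chain. For example, $V_n$ may be the first $n$ tokens of a text. Assume that $h_n(y)=\Prob(C=c\mid V_n=y)$ is positive on the support of $V_n$.

Let $P_n(y,\cdot)$ be the law of $V_n$ given $V_{n-1}=y$, and let $Q_n(y,\cdot)$ be its law given also $C=c$. Let $\nu_n$ be the law of $V_n$ given $C=c$. The guided chain starts from $\nu_0$ and uses the kernels
\[
K_n(y,x)\propto Q_n(y,x)^{1+w_n}P_n(y,x)^{-w_n}\qquad\text{on the support of }P_n(y,\cdot).
\]

\begin{corollary}
If $0\le w_1\le\dots\le w_N$, then the output law $\mu_N$ satisfies, for every $\phi\in\Phi$,
\[
\int\phi(1/h_N)\,\dd\mu_N+\frac{\phi'(1)}{1+w_N}\KL(\mu_N\,\|\,\nu_N)\le\int\phi(1/h_N)\,\dd\nu_N .
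\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:comp} with $\xi_n=1/h_n$ and $a_n=w_n$. Bayes' rule gives $Q_n(y,x)=P_n(y,x)h_n(x)/h_{n-1}(y)$. Hence $\sum_xQ_n(y,x)\xi_n(x)=\xi_{n-1}(y)$, which implies (B). The normalizing constant of $K_n(y,\cdot)$ is $\sum_xP_n(y,x)(h_n(x)/h_{n-1}(y))^{1+w_n}$, which is at least one by Jensen's inequality. Thus $h_{n-1}(y)^{w_n}K_n(y,x)\le Q_n(y,x)h_n(x)^{w_n}$. Summing against $\nu_{n-1}$ gives (A).
\end{proof}

\section{Basic calculations for Gaussian instances}\label{app:gauss}

In a Gaussian instance, $p_t=\cN(0,1)$, and $X_0$ given $X_{1-t}=y$ has law $\cN(\sqrt ty,1-t)$. Hence
\begin{equation}\label{eq:gauss-h}
h_t(y)=\E H(\sqrt ty+\sqrt{1-t}Z).
\end{equation}
Let $G$ solve $\dd G_t=-\frac\eta{2t}G_t\,\dd t+\sqrt{\eta/t}\,\dd B_t$, with $G_\delta=Y_\delta^w$. Since $(\log q_t)'(y)=-y+(\log h_t)'(y)$, variation of constants in \eqref{eq:sampler} gives
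\begin{equation}\label{eq:gauss-Y}
Y_t^w=G_t+\frac{1+\eta}2\int_\delta^t(s/t)^{\eta/2}(1+w(s))\,(\log h_s)'(Y_s^w)\frac{\dd s}s .
\end{equation}
If $G_\delta\sim\cN(0,1)$, then $G$ is a centered Gaussian process with $\E G_sG_t=(s/t)^{\eta/2}$ for $s\le t$. For $X\sim\cN(m,\sigma^2)$, completing the square gives
\begin{equation}\label{eq:gauss-int}
\E\big[e^{-X^2/2}\sin kX\big]=\frac1{\sqrt{1+\sigma^2}}\exp\Big(-\frac{m^2+k^2\sigma^2}{2(1+\sigma^2)}\Big)\sin\frac{km}{1+\sigma^2}.
\end{equation}

\begin{lemma}\label{lem:escape}
Suppose that $\partial_yh_t(y)>0$ on $([\delta,t']\times\R)\cup([\delta,T]\times[y_0,\infty))$, for some $t'\in(\delta,T]$ and $y_0\in\R$. If all samplers use the same $G$, then $Y_T^w\to+\infty$ almost surely as the constant $w\to\infty$.
\end{lemma}

\begin{proof}
Fix the path of $G$, let $\Gamma=\sup_t|G_t|$, and take any $L>\Gamma+|y_0|$. By \eqref{eq:gauss-Y}, the function $S_t=t^{\eta/2}(Y_t^w-G_t)$ satisfies
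\[
S_\delta=0,\qquad\dot S_t=\frac{1+\eta}2(1+w)\,t^{\eta/2-1}(\log h_t)'(Y_t^w).
\]
It increases on $[\delta,t']$. While $0\le S_t\le L$, the point $Y_t^w$ lies in a compact interval independent of $w$. On that interval, $(\log h_t)'$ has a positive lower bound for $t\le t'$. So $S_{t'}>L$ for all large $w$. Whenever $S_t\ge L$, we have $Y_t^w\ge L-\Gamma>y_0$, and hence $\dot S_t>0$. Therefore $S_T\ge L$ and $Y_T^w\ge L-\Gamma$. Since $L$ was arbitrary, the claim follows.
\end{proof}

\end{document}
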